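# Correlated bandits with $m$ sensors, or: How to learn $\binom Km$ mean-squared errors in about $K^2$ rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correlated bandit asks which of $K$ jointly Gaussian arms best predict the others, when only a few arms can be observed at once. We study the choice of $m$ arms under an arbitrary unknown covariance matrix, with $m+1$ arms observed per round. For $2\le m\le K/25$ and small $\epsilon$, we show that
$$\Theta\Big(\frac{K^2}{\epsilon^2}\Big(m\log\frac Km+\log\frac1\delta\Big)\Big)$$
rounds are necessary and sufficient to estimate the mean-squared error (MSE) of all $\binom Km$ subsets within a factor $1\pm\epsilon$, with probability $1-\delta$. The constants are universal, so nothing depends on the variances or the condition number. The minimax error exponent for identifying the best subset is $\Theta(\Delta^2/K^2)$ for a small relative gap $\Delta$, whatever the value of $m$ in this range. Non-adaptive strategies need about $\binom K{m+1}$ rounds, and with only $m$ arms per round no finite budget suffices. For fixed $m$ we also find the optimal rate for every larger number of arms per round. The upper bounds come from an algorithm that learns all low-dimensional marginals of an arbitrary Gaussian in total variation.

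## 1 Introduction

Suppose that $m$ sensors are to be installed among $K$ locations, and that their readings will be used to predict the field everywhere else. The correlations between locations are unknown. They must be learned in a pilot study that can instrument only a few locations at a time. Boda and Prashanth [1] introduced the *correlated bandit* to model such problems in sensor placement and network monitoring. Their applications call for a set of sensors, and their analysis treats a single one.

We take up the problem for sets. The quality of a set $S$ of $m$ arms is its MSE,
$$\mathcal E(S)=\sum_{j=1}^K\mathbb E\big[(X_j-\mathbb E[X_j\mid X_S])^2\big],\tag{1}$$
and the learner observes $s$ arms per round. Three difficulties arise.

(i) There are $\binom Km$ candidates, too many to sample one by one.

(ii) Estimating the covariance matrix entry by entry does not determine the MSEs. If $X_1=Z$ and $X_2=Z+\eta Y$, the pair predicts $Y$ perfectly for every $\eta>0$, yet the entries show this only at scale $\eta$. Such near-dependencies are natural for closely spaced sensors.

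(iii) The informative sets are the nearly dependent ones. They are unknown, and they may occur at arbitrarily many scales.

Our contributions are as follows.

First, we give an adaptive algorithm that learns *every* $k$-dimensional marginal of an arbitrary Gaussian, to total variation $\epsilon$, from $K^2\,\mathrm{poly}(k,\log K)/\epsilon^2$ observations of $k$ coordinates each (Theorem 1). It thus learns almost all of these marginals without ever observing them. With $k=m+1$ it estimates every MSE to relative error $\epsilon$.

Second, we show that both adaptivity and the $(m+1)$-th arm are essential (Theorem 2). We also give a fixed-budget algorithm that identifies the best subset without knowing the gaps (Theorem 3).

Third, we prove lower bounds against adaptive strategies (Theorems 4 and 5). For $s=m+1$ they match our estimation rate and our error exponent up to universal constants. For fixed $m\ge2$ and small constant $\epsilon,\delta$, the number of rounds needed to find a near-optimal subset is the following, up to logarithmic factors.

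| Arms per round | Non-adaptive | Adaptive |
|---|---|---|
| $s\le m$ | no finite budget | no finite budget |
| $s\ge m+1$ | $(K/s)^{m+1}$ | $(K/s)^2$ |

The closest work is that of Ghosh, Prashanth, Sen and Gopalan [2], who formulate the subset problem. Their estimator from submatrices has guarantees that depend on extreme eigenvalues, and their elimination algorithm observes all $K$ arms in each round. Their lower bound concerns $m=2$ and, as in [1], is linear in the inverse gap. An earlier version of [2], in which $m$-subsets are pulled, expresses the belief that a factor $\binom Km$ is unavoidable for general covariance matrices. We show that with $m$ arms per round no bound holds uniformly over covariance matrices. With one more arm, the belief is correct for non-adaptive strategies and false for adaptive ones.

Liu and Bubeck [3] seek mutually correlated arms, which is a different objective. Weltz et al. [4] use optimal design to estimate variances that are linear in an unknown matrix. Their cost for relative accuracy grows with the square of the ratio between the largest and smallest variance. Regression from a few attributes per example has been studied under norm bounds [5] and restricted eigenvalue conditions [6].

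We build on several known ideas. The reweighting scheme follows Clarkson [7] and the boosting of abstaining learners by Hopkins, Kane, Lovett and Mahajan [8]. The exchangeability bound on leverage is due to Cohen et al. [9], and the final vote is a metric median as in [10]. Section 5 uses classical optimal design [11, 12]. The hard instances are a Gaussian analogue of secret sharing [13], and we analyze them by change of measure [14] and Fano's inequality for approximate recovery [15].

Section 2 gives the model and Section 3 the estimator. Sections 4 and 5 treat non-adaptive sampling and best-subset identification. Section 6 states the lower bounds, Section 7 contains the proofs, and Section 8 concludes.

## 2 Model

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^K$. We assume only that $\Sigma$ is positive definite. Fix $1\le m<K$ and $1\le s\le K$.

> **Correlated bandit with $s$ arms per round**
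>
> In each of $n$ rounds:
> 1. Choose $B\subseteq[K]$ with $|B|\le s$, using past observations and private randomness.
> 2. Observe the coordinates in $B$ of a fresh independent copy of $X$.
>
> Then output estimates $\hat{\mathcal E}(S)$, or an $m$-set $\hat S$.

A strategy is *non-adaptive* if it chooses all $n$ sets, possibly at random, before seeing any data. Let $S^*$ minimize (1) over $m$-sets. The *relative gap* is
$$\Delta=\min_{S\ne S^*}\mathcal E(S)/\mathcal E(S^*)-1 .$$
We consider two tasks:

- **Estimation:** $|\hat{\mathcal E}(S)-\mathcal E(S)|\le\epsilon\,\mathcal E(S)$ for all $m$-sets $S$.
- **Selection:** $\mathcal E(\hat S)\le(1+\epsilon)\mathcal E(S^*)$.

Let $n_{\rm est}(\epsilon,\delta)$ and $n_{\rm sel}(\epsilon,\delta)$ be the least budgets with which some strategy succeeds with probability at least $1-\delta$ for every $\Sigma$. Minimizing $\hat{\mathcal E}$ shows that
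$$n_{\rm sel}(3\epsilon,\delta)\le n_{\rm est}(\epsilon,\delta)\qquad(\epsilon\le1/3).\tag{2}$$

We write $H_A$ for the principal submatrix of $H$ on $A$, and set
$$\Lambda=m\log(eK/m).$$
The letters $c,C$ denote positive universal constants. For $P\succ0$, put $\|H\|_P=\|P^{-1/2}HP^{-1/2}\|_F$. For symmetric $H$ and $\lambda>0$,
$$\|H\|_P\le\alpha\ \Rightarrow\ -\alpha P\preceq H\preceq\alpha P,\qquad P\succeq\lambda P'\ \Rightarrow\ \|H\|_P\le\lambda^{-1}\|H\|_{P'}.\tag{3}$$
The second implication holds because $\|P^{-1/2}P'^{1/2}\|_{\rm op}^2\le1/\lambda$.

## 3 MSE Estimation

For $j\notin S$ and $A=S\cup\{j\}$,
$$\operatorname{Var}(X_j\mid X_S)=\min\{v^\top\Sigma_Av:\ v\in\mathbb R^A,\ v_j=1\}.\tag{4}$$
Suppose that $(1-\epsilon)\Sigma_A\preceq\hat\Sigma_A\preceq(1+\epsilon)\Sigma_A$ for every $(m+1)$-set $A$. Substituting $\hat\Sigma_A$ in (4) and summing over $j$ then solves the estimation task. We therefore fix $k\le s$ and estimate $\Sigma_A$ for all $N=\binom Kk$ sets of size $k$.

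The algorithm runs in phases. A phase samples $M$ sets and fits a matrix to their observations. For each $k$-set it then either reports an estimate or abstains. Abstention makes a set more likely to be sampled later.

To each $k$-set $A$ and each $k\times k$ matrix $P\succ0$ we attach a linear map $L_{A,P}$ on a Euclidean space of dimension $D$. There are two regimes.

- **Narrow ($k\le s<2k$).** The space consists of the symmetric $K\times K$ matrices with the Frobenius inner product, so $D=K(K+1)/2$. Put $L_{A,P}H=P^{-1/2}H_AP^{-1/2}$ and $M=100D$.
- **Wide ($s\ge2k$).** The space is $\mathbb R^K$, so $D=K$. Put $L_{A,P}x=P^{-1/2}x_A$, $\beta=\lfloor s/(2k)\rfloor$, $g=\lceil100K/\beta\rceil$ and $M=\beta g$.

> **Successive reweighting**
>
> Set $\alpha=\epsilon/5$, $t_0=\lceil C(k+\log K)\rceil$ and $t=\lceil(24000/\alpha)^2\rceil$. In each of $T$ phases:
>
> 1. Let $w(A)\propto2^{a(A)}$, where $a(A)$ counts earlier abstentions on $A$. Draw $A_1,\dots,A_M$ independently from $w$. Observe each $A_i$ in $t_0$ rounds, taking $\beta$ sets at a time in the wide regime. Let $G_i$ be its empirical second-moment matrix. Put $L_i=L_{A_i,G_i}$, $Q=\sum_iL_i^*L_i$, and
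> $$\ell(A,P)=\lim_{\lambda\downarrow0}\operatorname{tr}\big(L_{A,P}(Q+\lambda I)^{-1}L_{A,P}^*\big).$$
> 2. Run the fit below twice, independently, to obtain $\Sigma'$ and $\Sigma''$.
> 3. For each $k$-set $A$, let $P=\Sigma'_A$. Report $P$ if $P\succ0$, $\ell(A,P)\le16$ and $\|\Sigma''_A-P\|_P\le\alpha/2$. Otherwise abstain.
>
> Output as $\hat\Sigma_A$ a report $P$ for $A$ such that $\|P-P'\|_{P'}\le3\alpha$ for more than $T/2$ of the reports $P'$ for $A$. If there is none, output $I$.

**Narrow fit.** Observe each $A_i$ in $t$ new rounds, and let $Y_i$ be the empirical second-moment matrix. With $Q^+$ denoting the pseudoinverse, return the weighted least-squares solution
$$Q^+\sum_iL_i^*\big(G_i^{-1/2}Y_iG_i^{-1/2}\big).$$

**Wide fit.** Split $[M]$ uniformly at random into $g$ bundles of size $\beta$. Let $Q_a$ be the sum of $L_i^*L_i$ over bundle $a$. For each ordered pair $(a,b)$, including $a=b$, observe the at most $2\beta k\le s$ arms of the two bundles in $t$ new rounds. Let $Y_{ab}$ be the average of $(Q_aX)(Q_bX)^\top$, which involves only those arms. Return the symmetric part of $Q^+(\sum_{a,b}Y_{ab})Q^+$.

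**Theorem 1 (Learning all marginals).** *Let $1\le k\le s\le K$ and $\epsilon\in(0,1/2]$. Each phase uses at most $C(Kk/s)^2(\epsilon^{-2}+k+\log K)$ rounds. For every $\Sigma\succ0$, with probability at least $1-2Ne^{-T/13}$,*
$$\|\hat\Sigma_A-\Sigma_A\|_{\Sigma_A}\le\epsilon\quad\text{for all $k$-sets }A.\tag{5}$$
*Consequently, for $s\ge m+1$,*
$$n_{\rm est}(\epsilon,\delta)\le C\Big(\frac{Km}{s}\Big)^2\Big(\frac1{\epsilon^2}+m+\log K\Big)\Big(\Lambda+\log\frac1\delta\Big).$$

*Proof.* See Section 7.1.

By the Gaussian divergence formula and Pinsker's inequality, (5) puts $\mathcal N(0,\hat\Sigma_A)$ within total variation $\epsilon$ of the true marginal.

In the narrow regime the proof uses only that $\Sigma_A$ is positive definite and is a known linear function of a $D$-dimensional parameter. It therefore applies to any $N$ such experiments, at cost $O\big(D(\epsilon^{-2}+k+\log D)\log(2N/\delta)\big)$. For $k=1$, this removes the variance ratio from the cost of relative variance estimation in [4].

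## 4 Uniform Sampling

A uniformly random $s$-set contains a given $(m+1)$-set with probability $1/\Gamma$, where
$$\Gamma=\binom K{m+1}\Big/\binom s{m+1}\ \ge\ (K/s)^{m+1}.$$
Uniform sampling with empirical covariances therefore solves both tasks in $O(\Gamma(\Lambda+\log(1/\delta))/\epsilon^2)$ rounds. Although $\Sigma$ has only $O(K^2)$ parameters, no non-adaptive strategy does much better.

**Theorem 2.** *Let $K\ge m+8$, and consider a strategy with budget $n$. Suppose that either*

*(a) $s\le m$; or*

*(b) $s\ge m+1$, the strategy is non-adaptive, and $n\le\Gamma/(28(m+1))$.*

*Then, for some $\Sigma\succ0$,*
$$\mathbb P\big(\mathcal E(\hat S)>\tfrac54\,\mathcal E(S^*)\big)\ge\tfrac13 .$$

*Proof.* See Section 7.3.

## 5 Best-Subset Identification

We now take $s=k=m+1$ and work in the fixed-budget setting of [1], where neither $\Delta$ nor a target accuracy is given. Rough estimates of the marginals determine the noise level in each sparse direction, and this is enough to choose a near-optimal design.

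> **Reweight, then design**
>
> 1. Run successive reweighting with accuracy $1/2$ for as many phases as fit in $n/2$ rounds. Call its outputs $G_A$.
> 2. Let $\mathcal Z$ consist of the matrices $vv^\top$, where $v\in\mathbb R^K$ is supported on a $k$-set $A$ and $v_A^\top G_Av_A=1$. For $n'=\lfloor n/2\rfloor$, choose $z_i=v_iv_i^\top\in\mathcal Z$, $i\le n'$, to maximize the determinant of the operator $V=\sum_iz_i\otimes z_i$ on symmetric matrices.
> 3. Observe $y_i=(v_i^\top X)^2$ in one round each, and put $\hat\Sigma=V^{-1}\sum_iy_iz_i$.
> 4. Form $\hat{\mathcal E}$ from (4), and recommend a minimizer $\hat S$.

If no phase fits in the budget, the output is arbitrary.

**Theorem 3.** *For every $\Sigma\succ0$ and every $\epsilon\in(0,1/2]$,*
$$\mathbb P\Big(\max_S\Big|\frac{\hat{\mathcal E}(S)}{\mathcal E(S)}-1\Big|>\epsilon\Big)\le4\exp\Big(7\Lambda-\frac{cn}{K^2}\min\Big\{\epsilon^2,\frac1{m+\log K}\Big\}\Big).$$
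*Moreover,*
$$\mathbb P(\hat S\ne S^*)\le4\exp\Big(7\Lambda-\frac{cn}{K^2}\min\Big\{\Delta^2,\frac1{m+\log K}\Big\}\Big).$$

*Proof.* See Section 7.4.

Theorem 3 extends to sub-Gaussian arms with linear predictors; see the remark after its proof.

## 6 Lower Bound

### Problem transformations

The hard instances hide a signal behind a large random mask of dimension $m-1$ or $m-2$. Almost all of $m$ observed arms are spent on cancelling the mask, so $s$ arms reveal at most $s-m+2$ linear combinations of the signal. We then perturb the covariance of the signal in a direction chosen among roughly $K^2$ possible ones. On average, a round carries only an $O((s-m)^2/K^2)$ fraction of the information about that direction.

### Main results

**Theorem 4 (Selection).** *Let $2\le m\le K/25$, $s>m$ and $0<\epsilon\le1/16$. For every strategy with budget $n$, there is a $\Sigma\succ0$ with $\epsilon<\Delta<2\epsilon$ and*
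$$\mathbb P(\hat S\ne S^*)\ge\frac14\exp\Big(-\frac{Cn\epsilon^2(s-m)^2}{K^2}\Big).$$
*In particular, $n_{\rm sel}(\epsilon,\delta)\ge c\,(K/(s-m))^2\epsilon^{-2}\log(1/\delta)$ for $\delta\le1/8$.*

*Proof.* See Section 7.5.

**Theorem 5 (Estimation).** *Let $2\le m\le K/25$, $s>m$, $\delta\le1/8$ and $0<\epsilon\le c\sqrt{\Lambda/K}$. Then*
$$n_{\rm est}(\epsilon,\delta)\ge c\Big(\frac K{s-m}\Big)^2\,\frac{\Lambda+\log(1/\delta)}{\epsilon^2}.$$

*Proof.* See Section 7.6.

Combining the upper and lower bounds gives the optimal rates.

**Corollary.** *Let $2\le m\le K/25$, $\delta\le1/8$ and $\epsilon\le c/\sqrt K$.*

1. *For $s=m+1$, $\ n_{\rm est}(\epsilon,\delta)=\Theta\big(K^2(\Lambda+\log(1/\delta))/\epsilon^2\big)$, with universal constants.*
2. *For every $s>m$, $\ n_{\rm est}(\epsilon,\delta)=\Theta\big((K/s)^2\log(K/\delta)/\epsilon^2\big)$, with constants depending only on $m$.*
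3. *Both statements also hold for $n_{\rm sel}$ when $\log(1/\delta)\ge\Lambda$.*
4. *For $s=m+1$ and $\Delta_0\le\min\{1/16,(m+\log K)^{-1/2}\}$, the minimax probability of missing $S^*$, over instances with $\Delta\ge\Delta_0$, lies between $\frac14e^{-Cn\Delta_0^2/K^2}$ and $4e^{7\Lambda-cn\Delta_0^2/K^2}$.*

## 7 Proofs

We use four standard facts from [16, Chapters 2 and 4].

- **(F1)** For $\epsilon\le1$, the empirical second-moment matrix of at least $C(k+\log(1/\delta))/\epsilon^2$ samples from a $k$-variate $\mathcal N(0,P)$ lies between $(1-\epsilon)P$ and $(1+\epsilon)P$ with probability at least $1-\delta$.
- **(F2)** For independent centered $\xi_i$ with sub-exponential norms at most a universal constant,
$$\mathbb P\Big(\Big|\sum_i a_i\xi_i\Big|>x\Big)\le2\exp\big(-c\min\{x^2/\|a\|_2^2,\ x/\|a\|_\infty\}\big).$$
- **(F3)** There is a set of at most $9^k$ unit vectors $v\in\mathbb R^k$ such that $\|H\|_{\rm op}\le2\max_v|v^\top Hv|$ for every symmetric $H$.
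- **(F4)** A symmetric $p\times p$ matrix whose upper entries are independent centered Gaussians of variance at most $\tau^2$ has operator norm at most $C\tau\sqrt p$ with probability at least $1/2$.

For the lower bounds we use the chain rule [14]: the divergence between two laws of the transcript is the expected sum, under the first law, of the one-round divergences. We also use the following consequence of data processing, valid for every event $E$:
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\log\frac1{\mathbb Q(E)}-\log2.\tag{6}$$

### 7.1 Proof of Theorem 1

We first analyze one phase, conditionally on the past, so that $w$ is fixed.

The score $\ell(A,P)$ is finite exactly when $\ker Q\subseteq\ker L_{A,P}$. In that case $L=L_{A,P}$ satisfies
$$LQ^+Q=L,\qquad \ell(A,P)=\operatorname{tr}(LQ^+L^*)=\sum_i\operatorname{tr}\big(LQ^+L_i^*L_iQ^+L^*\big).\tag{7}$$
In both regimes,
$$P\succeq P'/2\ \Rightarrow\ L_{A,P}^*L_{A,P}\preceq4L_{A,P'}^*L_{A,P'}\ \Rightarrow\ \ell(A,P)\le4\ell(A,P').\tag{8}$$
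This follows from (3) in the narrow regime and from $P^{-1}\preceq2P'^{-1}$ in the wide regime.

Let $\mathcal G$ be the event that $\Sigma_{A_i}/2\preceq G_i\preceq2\Sigma_{A_i}$ for all $i$. Since $M\le CK^2$, (F1) and a union bound give $\mathbb P(\mathcal G)\ge0.99$.

The first lemma shows that the sampled sets are informative about a typical set, whatever $\Sigma$ is.

**Lemma 1 (Leverage).** *If $A_0\sim w$ is independent of the phase, then $\mathbb P\big(\mathcal G\cap\{\ell(A_0,\Sigma_{A_0})>4\}\big)\le1/50$.*

*Proof.* For $0\le i\le M$, let $J_i=L_{A_i,\Sigma_{A_i}}^*L_{A_i,\Sigma_{A_i}}$. Put $J=\sum_{i=0}^MJ_i$ and $h_i=\operatorname{tr}(J_iJ^+)$. The $h_i$ are nonnegative and identically distributed, and they sum to $\operatorname{rank}J\le D$. Hence $\mathbb Eh_0\le D/(M+1)\le1/100$, and $h_0\le1/2$ with probability at least $49/50$.

If $h_0\le1/2$, then $J_0\preceq J/2$. On $\mathcal G$, (8) gives $J_i\preceq4L_i^*L_i$ for $i\ge1$. Thus $Q\succeq(J-J_0)/4\succeq J/8$, and $\ell(A_0,\Sigma_{A_0})\le8h_0\le4$. ∎

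**Lemma 2 (Error of the fit).** *Condition on an outcome of Step 1 in $\mathcal G$. Fix $A$ and $P\succ0$ with $\ell(A,P)\le16$, and put $d=\|\Sigma_A-P\|_P$. The fit $\tilde\Sigma$ satisfies*
$$\mathbb P\big(\|\tilde\Sigma_A-\Sigma_A\|_P>\alpha(1+d)/8\big)\le1/50 .$$

*Proof.* By Markov's inequality and the choice of $t$, it suffices to show that
$$\mathbb E\|\tilde\Sigma_A-\Sigma_A\|_P\le60(1+d)/\sqrt t.\tag{9}$$
Write $L=L_{A,P}$.

*Narrow regime.* By (7),
$$L(\tilde\Sigma-\Sigma)=\sum_iLQ^+L_i^*E_i,\qquad E_i=G_i^{-1/2}(Y_i-\Sigma_{A_i})G_i^{-1/2}.$$
The $E_i$ are independent and centered. Let $R_i=G_i^{-1/2}\Sigma_{A_i}G_i^{-1/2}\preceq2I$. For symmetric $H$,
$$\operatorname{Var}\langle H,E_i\rangle=\frac2t\|R_i^{1/2}HR_i^{1/2}\|_F^2\le\frac8t\|H\|_F^2.\tag{10}$$
With (7), this gives $\mathbb E\|L(\tilde\Sigma-\Sigma)\|_F^2\le8\ell(A,P)/t\le128/t$, which implies (9).

*Wide regime.* Put $F_a=LQ^+Q_a$, so that $\sum_aF_a=L$. The matrix $L(\tilde\Sigma-\Sigma)L^\top$ is the symmetric part of the sum, over $(a,b)$, of the centered averages of $(F_aX)(F_bX)^\top$. Given the bundles, these terms are independent. A centered Gaussian vector $U$ satisfies $\mathbb E\|U\|^4\le3(\mathbb E\|U\|^2)^2$. By Cauchy–Schwarz,
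$$\mathbb E\big[\|\tilde\Sigma_A-\Sigma_A\|_P^2\mid\text{bundles}\big]\le\frac1t\sum_{a,b}\mathbb E\big[\|F_aX\|^2\|F_bX\|^2\big]\le\frac{3\nu^2}t,\tag{11}$$
where $\nu=\sum_a\|F_a\Sigma^{1/2}\|_F^2$.

Let $f_i=LQ^+L_i^\top L_i\Sigma^{1/2}$, so that $\sum_if_i=L\Sigma^{1/2}$. Two distinct indices share a bundle with probability $\pi=(\beta-1)/(M-1)\le\beta/M$. Therefore
$$\mathbb E\nu=(1-\pi)\sum_i\|f_i\|_F^2+\pi\|L\Sigma^{1/2}\|_F^2.$$
Since $L_i\Sigma L_i^\top\preceq2I$, (7) gives $\sum_i\|f_i\|_F^2\le2\ell(A,P)\le32$. Also,
$$\|L\Sigma^{1/2}\|_F^2=\operatorname{tr}(P^{-1}\Sigma_A)\le k(1+d),$$
and $\pi k\le\beta k/M\le1$. Thus $\mathbb E\nu\le33(1+d)$. Taking square roots in (11) and averaging over the bundles proves (9). ∎

Call a report $P$ for $A$ *accurate* if $\|\Sigma_A-P\|_P\le\alpha$.

**Lemma 3 (One phase).** *(a) For every $A$, the probability of an inaccurate report is at most $1/10$. (b) For an independent $A_0\sim w$, the probability of abstaining on $A_0$ is at most $1/10$.*

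*Proof.* (a) Condition on Step 1 and on $\Sigma'$, which fixes $P=\Sigma'_A$. Suppose that $\mathcal G$ holds, $P\succ0$ and $\ell(A,P)\le16$. Lemma 2 applies to the independent fit $\Sigma''$. Except with probability $1/50$, passing the last test of Step 3 gives
$$d\le\|\Sigma''_A-P\|_P+\|\Sigma''_A-\Sigma_A\|_P\le\alpha/2+\alpha(1+d)/8,$$
and hence $d\le\alpha$. The total failure probability is at most $0.03$.

(b) Apply Lemma 1, and then Lemma 2 to both fits with $P=\Sigma_{A_0}$ and $d=0$. With probability at least $1-0.01-0.02-0.04$, we have $\ell(A_0,\Sigma_{A_0})\le4$, and both fits are within $\alpha/8$ of $\Sigma_{A_0}$ in the norm $\|\cdot\|_{\Sigma_{A_0}}$. Then $P=\Sigma'_{A_0}\succeq\Sigma_{A_0}/2$. By (8), $\ell(A_0,P)\le16$. By (3), $\|\Sigma''_{A_0}-P\|_P\le2\cdot\alpha/4$. So the phase reports. ∎

*Proof of Theorem 1.* By Lemma 3(b), each phase multiplies $\sum_A2^{a(A)}$ by at most $1.1$ in conditional expectation. Let $b(A)$ count the inaccurate reports for $A$. By Lemma 3(a), the same bound holds for $\sum_A2^{b(A)}$. Markov's inequality gives, after $T$ phases,
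$$\mathbb P\big(\exists A:\max\{a(A),b(A)\}\ge T/4\big)\le2N(1.1\cdot2^{-1/4})^T\le2Ne^{-T/13}.$$
Outside this event, every $A$ has more than $T/2$ accurate reports.

If $P$ and $P'$ are both accurate, then $P'\succeq\frac{1-\alpha}{1+\alpha}P$. By (3),
$$\|P-P'\|_{P'}\le\alpha+\alpha\,\frac{1+\alpha}{1-\alpha}\le3\alpha.$$
So every accurate report qualifies in the final vote. Conversely, two majorities intersect, so a qualifying $P$ satisfies $\|P-P'\|_{P'}\le3\alpha$ for some accurate $P'$. Since $\Sigma_A\succeq(1-\alpha)P'$,
$$\|P-\Sigma_A\|_{\Sigma_A}\le\frac{4\alpha}{1-\alpha}\le\epsilon.$$

A narrow phase uses $M(t_0+2t)$ rounds, and there $Kk/s>K/2$. A wide phase uses $gt_0+2g^2t$ rounds, and there $g\le401Kk/s$. This proves the bound on the cost of a phase.

For the last claim, take $k=m+1$ and $T=\lceil13\log(2N/\delta)\rceil$. Then use (3), (4) and $\log N\le k\log(eK/k)\le2\Lambda$. ∎

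### 7.2 Masked instances

All three lower bounds use the following construction. The arms consist of $r\ge0$ *keys*, $p$ *probes*, some *targets*, and any remaining *dummies*. Let $W$ be a nondegenerate centered Gaussian vector indexed by the arms other than the keys. Its dummy coordinates are standard normal and independent of everything else. Let $Z\sim\mathcal N(0,I_r)$ be independent of $W$. For $\eta>0$, put
$$X_{\text{key }l}=Z_l,\qquad X_{\text{probe }i}=W_i+\eta^{-1}\langle v_i,Z\rangle,\qquad X_j=W_j\ \text{ otherwise}.$$
Keys and probes are called *masked*. Their mask vectors $e_1,\dots,e_r,v_1,\dots,v_p\in\mathbb R^r$ are chosen in general position, meaning that any $r$ of them are linearly independent. The covariance of $X$ is positive definite.

Suppose that $B$ contains $b$ masked arms. The linear relations among their mask vectors form a space of dimension $(b-r)_+$. A relation is determined by its coefficients on the probes. Let $U_B\subseteq\mathbb R^p$ be the space of these coefficient vectors, and let $\Pi_B$ be the orthogonal projection onto it. The *reduced observation* consists of $\Pi_BW_{\rm probes}$ and the unmasked arms of $B$.

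**Lemma 4 (Masking).** *As $\eta\to0$, the divergence between the laws of $X_B$ under two covariances of $W$ tends to the divergence between the reduced observations. For unmasked $j\notin B$, $\operatorname{Var}(X_j\mid X_B)$ tends to the variance of $X_j$ given the reduced observation. Both limits are uniform over compact sets of positive definite covariances of $W$.*

*Proof.* Apply to the masked arms of $B$ the relations given by an orthonormal basis of $U_B$. This cancels $Z$ and yields the coordinates of $\Pi_BW_{\rm probes}$. Retain also $\min(b,r)$ of the masked arms, multiplying the retained probes by $\eta$. Their mask vectors are independent, so this change of variables is invertible.

The retained arms converge to linearly independent forms in $Z$. Hence the transformed covariance converges uniformly to a positive definite block-diagonal matrix. One block belongs to the reduced observation, and the other does not depend on the law of $W$. Gaussian divergence is invariant under invertible linear maps and continuous in positive definite covariances, which proves the first claim. The same argument for $B\cup\{j\}$ proves the second. ∎

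**Weights.** Multiplying an arm by a fixed positive number changes neither the divergences nor the information carried by any set. It does change the weight of that arm in (1). Once $\eta$ is fixed, the variances $\operatorname{Var}(X_j\mid X_S)$, $j\notin S$, are bounded above and away from zero on any compact family of instances.

We give the targets weight $1$, and we give the probes and dummies weights so small that their total contribution is as small as desired. In Sections 7.3 and 7.5, we give the keys weights so large that every set omitting a key has MSE above $100$. Given all the keys, observing probe $i$ is equivalent to observing $W_i$.

**One-round divergence.** In Sections 7.5 and 7.6 we have $r\ge m-2$, so
$$\operatorname{rank}\Pi_B\le u:=s-m+2\le3(s-m).$$
There the unknown parameter $H$ enters only through additive probe noise $\xi\sim\mathcal N(0,I+H)$, independent of all other variables. The reduced observation is a function of $\Pi_B\xi$ and those other variables. If $\|H\|_{\rm op},\|H'\|_{\rm op}\le1/2$, then the laws of $X_B$ satisfy
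$$\mathrm{KL}(P_{H,B}\|P_{H',B})\le6\|\Pi_B(H-H')\Pi_B\|_F^2+o(1),\tag{12}$$
uniformly as $\eta\to0$.

Indeed, let $R,R'$ be the two covariances of $\Pi_B\xi$ on $U_B$. The eigenvalues $\lambda_i$ of $R'^{-1/2}RR'^{-1/2}$ are at least $1/3$, and the divergence between the two laws of $\Pi_B\xi$ is
$$\frac12\sum_i(\lambda_i-1-\log\lambda_i)\le\frac12\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\le6\|R-R'\|_F^2.$$
Lemma 4 and data processing now give (12).

### 7.3 Proof of Theorem 2

Take $r=m-1$ keys and two probes, with $W_1,W_2$ independent standard normals. Under hypothesis $\theta\in\{1,2\}$ there are seven targets $W_\theta+\zeta_j$, where the $\zeta_j$ are independent standard normals.

Consider the sets formed by all the keys and one more arm. The targets contribute $7$ to the MSE if that arm is probe $\theta$. They contribute $6\cdot\frac32=9$ if it is a target, and $14$ otherwise. Since $9>\frac54\cdot7$, the only acceptable answer consists of the keys and probe $\theta$. It therefore suffices to make the two laws of the transcript differ by at most $1/3$ in total variation.

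Call $B$ *informative* if it contains at least $m$ masked arms and at least one target. If $B$ has fewer masked arms, then $\Pi_B=0$, and the targets have the same joint law under both hypotheses. If $B$ has no target, its law does not depend on $\theta$. By Lemma 4, the divergence of every uninformative set tends to zero as $\eta\to0$.

(a) No set of size at most $m$ is informative. The chain rule and Pinsker's inequality show that the total variation tends to zero.

(b) There are $7(m+1)$ minimal informative sets, each of size $m+1$. Label the arms by a uniformly random permutation. A non-adaptive strategy then pulls an informative set with probability at most $7(m+1)n/\Gamma\le1/4$. Fix a permutation for which this bound holds. Conditioning on the chosen sets shows that the total variation is at most $1/4+o(1)$. ∎

### 7.4 Proof of Theorem 3

A phase of Step 1 costs $n_1\le CK^2(m+\log K)$ rounds. If $n<2n_1$, both claims are trivial for small enough $c$. Otherwise at least $n/(4n_1)$ phases are run, and $n'\ge2D$, where $D=K(K+1)/2$. By Theorem 1,
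$$\tfrac12\Sigma_A\preceq G_A\preceq\tfrac32\Sigma_A\quad\text{for all }A,\tag{13}$$
except with probability $2N\exp\big(-cn/(K^2(m+\log K))\big)$. Condition on an outcome satisfying (13).

The set $\mathcal Z$ is compact. It spans the symmetric matrices because $k\ge2$, so $V$ is invertible. For $z\in\mathcal Z$, put $V'=V+z\otimes z$. The $n'+1$ numbers $\langle y,V'^{-1}y\rangle$, for $y=z,z_1,\dots,z_{n'}$, sum to $D$. Moreover,
$$\det(V'-y\otimes y)=\big(1-\langle y,V'^{-1}y\rangle\big)\det V'.$$
By maximality of $\det V$, the number $h=\langle z,V'^{-1}z\rangle$ is the smallest of them. Hence $h\le D/(n'+1)\le1/2$, and
$$\langle z,V^{-1}z\rangle=\frac h{1-h}\le\frac{2D}{n'}\qquad(z\in\mathcal Z).\tag{14}$$

Since $\mathbb Ey_i=\langle z_i,\Sigma\rangle$, we have
$$\langle z,\hat\Sigma-\Sigma\rangle=\sum_ia_i(y_i-\mathbb Ey_i),\qquad a_i=\langle z,V^{-1}z_i\rangle.$$
By (14) and Cauchy–Schwarz, both $\|a\|_2^2$ and $\|a\|_\infty$ are at most $2D/n'$. By (13), each $y_i$ is a $\chi_1^2$ variable multiplied by at most $2$. Thus (F2) gives
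$$\mathbb P\big(|\langle z,\hat\Sigma-\Sigma\rangle|>\epsilon/3\big)\le2e^{-cn\epsilon^2/K^2}.$$

Apply (F3) to $G_A^{-1/2}(\hat\Sigma-\Sigma)_AG_A^{-1/2}$ for each $A$. Except with probability $2N9^ke^{-cn\epsilon^2/K^2}$,
$$\pm(\hat\Sigma-\Sigma)_A\preceq\tfrac23\epsilon\,G_A\preceq\epsilon\,\Sigma_A\quad\text{for all }A.$$
The first claim follows from (4) and $N9^k\le e^{7\Lambda}$. The second is trivial if $\Delta=0$. Otherwise take $\epsilon=\min(\Delta,1)/4$, for which $(1+\epsilon)/(1-\epsilon)<1+\Delta$. ∎

**Remark (Sub-Gaussian arms).** Suppose instead that $X$ is centered with $\|v^\top X\|_{\psi_2}\le\gamma(v^\top\Sigma v)^{1/2}$ for all $v$, and define the MSE by the right side of (4). Then (F1), (11) and the application of (F2) hold with constants depending on $\gamma$. Diagonalizing $H$ and using Minkowski's inequality replaces the bound in (10) by $C_\gamma k\|H\|_F^2/t$. After enlarging $t_0$ and $t$, Theorem 1 therefore holds with constants depending on $\gamma$, and with $k\epsilon^{-2}$ in place of $\epsilon^{-2}$ in the narrow regime. Theorem 3 uses it only at accuracy $1/2$, and so holds as stated with $c=c(\gamma)$.

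### 7.5 Proof of Theorem 4

Take $r=m-2$ keys, $25$ targets and $p=K-m-23\ge K/2$ probes. Let $Y,\zeta_1,\dots,\zeta_{25}$ be independent $\mathcal N(0,2)$ variables. The targets are $Y+\zeta_j$. The probes have $W_i=Y+\xi_i$, with $\xi\sim\mathcal N(0,I+H)$.

The reference problem has $H=0$. For probes $i<j$, problem $ij$ has
$$H_{ij}=-\rho(e_ie_j^\top+e_je_i^\top),\qquad\rho=8\epsilon\le1/2.$$
In problem $ij$, the sets formed by all the keys and two more arms behave as follows.

| Two further arms | Conditional variance of $Y$ | MSE of the targets |
|---|---|---|
| probes $i$ and $j$ | $2(1-\rho)/(5-\rho)$ | $60-40\rho/(5-\rho)$ |
| any other two probes | $2/5$ | $60$ |
| a probe and a target | $1/2$ | $60$ |
| two targets | $2/3$ | $184/3$ |

So the set $S_{ij}$, consisting of the keys and probes $i,j$, is the unique optimum. As the probe weights tend to zero, the relative gap tends to $2\rho/(15-5\rho)\in(\epsilon,2\epsilon)$.

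For an orthogonal projection $\Pi$ of rank at most $u$,
$$\sum_{i<j}\|\Pi H_{ij}\Pi\|_F^2\le4\rho^2\sum_{i<j}\Pi_{ii}\Pi_{jj}\le2\rho^2u^2.$$
Let $\mathbb P_0$ and $\mathbb P_{ij}$ be the laws of the transcript. In the chain rule for $\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})$, the pulled sets have their law under $\mathbb P_0$, whatever the pair. By (12), for small enough $\eta$,
$$\binom p2^{-1}\sum_{i<j}\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})\le\frac{Cn\epsilon^2(s-m)^2}{K^2}.$$

At least half of the pairs have divergence at most twice this bound. At most one pair has $\mathbb P_0(\hat S=S_{ij})>1/2$. Choose a pair of the first kind but not of the second, and apply (6) to $E=\{\hat S\ne S_{ij}\}$. This gives
$$\mathbb P_{ij}(E)\ge\tfrac14\exp\big(-2\,\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})\big),$$
which proves the first claim. The second follows because $\Delta>\epsilon$ and $\log(1/(4\delta))\ge\frac13\log(1/\delta)$ for $\delta\le1/8$. ∎

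### 7.6 Proof of Theorem 5

By (2), Theorem 4 gives the term $\log(1/\delta)$. It also gives the term $\Lambda$ when $\Lambda<192$. So assume $\Lambda\ge192$, and consider an estimator that succeeds with probability at least $1/2$ on every instance.

**The instances.** Let $q=\lfloor K/m\rfloor-1\ge24$. Then $p=mq\ge K/2$ and $m\log q\ge\Lambda/2$. Take $r=m-1$ keys, one target $Y\sim\mathcal N(0,1)$, and $p$ probes arranged in $m$ groups of size $q$. Put
$$W_i=Y/\sqrt m+\xi_i,\qquad\xi\sim\mathcal N(0,I+H),\qquad\|H\|_{\rm op}\le1/2.$$
Here every arm except the target receives a small weight.

Choose $\bar v_1,\dots,\bar v_m$ that span $\mathbb R^{m-1}$ and sum to zero. Choose the mask vectors of group $l$ in general position and close to $\bar v_l$.

A *transversal* $S$ consists of one probe from each group. Write $x_S=\mathbf 1_S/\sqrt m$. The space $U_S$ is a line, and it tends to the span of $x_S$ as the mask vectors tend to the $\bar v_l$. Also $\langle x_S,W\rangle=Y+\langle x_S,\xi\rangle$, so
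$$\operatorname{Var}(Y\mid\langle x_S,W\rangle)=\varphi(x_S^\top Hx_S),\qquad\varphi(x)=\frac{1+x}{2+x}.$$
Fix the mask vectors close enough to the $\bar v_l$, then take $\eta$ small, and then take the weights small. By Lemma 4, we obtain $|\mathcal E(S)-\varphi(x_S^\top Hx_S)|\le\epsilon$ for all $H$ and all transversals.

On $[-1/2,1/2]$ we have $\varphi\le3/5$ and $\varphi'\ge4/25$. Clipping the estimates and inverting $\varphi$ therefore gives numbers $\hat f(S)$ which, on success, satisfy
$$|\hat f(S)-x_S^\top Hx_S|\le13\epsilon\quad\text{for all transversals }S.\tag{15}$$

**The perturbations.** For a transversal $S=\{i_1,\dots,i_m\}$, put
$$y_l=\frac{e_{i_l}-\mathbf 1_{\text{group }l}/q}{\sqrt m},\qquad h_S=\sum_{l\ne l'}y_ly_{l'}^\top.$$
Then $\|h_S\|_F\le1$. Call two transversals *close* if they agree in more than $m/2$ groups. We need three properties.

(P1) A uniformly random transversal is close to a given one with probability at most $2^mq^{-m/2}\le q^{-m/4}$.

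(P2) If $S$ and $S'$ are not close, then $x_S^\top(h_S-h_{S'})x_S\ge1/8$. Indeed,
$$x_S^\top h_Sx_S=(1-1/m)(1-1/q)^2\ge3/8.$$
If the two agree in a fraction $\omega\le1/2$ of the groups, then $x_S^\top h_{S'}x_S\le(\omega-1/q)^2\le1/4$.

(P3) If $S$ is uniform and $\Pi$ is a fixed orthogonal projection of rank at most $u$, then $\mathbb E\|\Pi h_S\Pi\|_F^2\le2u^2/p^2$. To see this, note that the $y_l$ are independent and centered, with $\sum_l\mathbb Ey_ly_l^\top\preceq I/p$. In the expansion of the squared norm, only products of terms with the same unordered pair $\{l,l'\}$ have nonzero mean. Their total is at most $2(\sum_l\mathbb E\|\Pi y_l\|^2)^2\le2u^2/p^2$.

**An auxiliary experiment.** Let $\mu$ be the Gaussian law on symmetric $p\times p$ matrices with density proportional to $\exp(-\|H\|_F^2/(2\tau^2))$. By (F4), we can take $\tau=c_0/\sqrt K$, with $c_0$ universal, so that $\mu(\|H\|_{\rm op}\le1/4)\ge1/2$. Let $\mu'$ be $\mu$ conditioned on this event. Put $a=210\epsilon$. Since $\Lambda\le K$, the assumption on $\epsilon$ gives $a\le1/4$.

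Draw $H\sim\mu'$ and run the estimator on instance $H$, obtaining a transcript $\mathcal T$. Independently, draw a uniform transversal $S$, and put
$$H'=H-ah_S.$$
We bound the mutual information $I=I(S;H',\mathcal T)$ from both sides.

*Lower bound.* Given $(H',\mathcal T)$, choose a transversal $S'$ for which (15) holds with $H'+ah_{S'}$ in place of $H$, if one exists. On success, $S$ is such a choice, and every such choice satisfies
$$a\,|x_S^\top(h_S-h_{S'})x_S|\le26\epsilon<a/8.$$
By (P2), $S'$ is then close to $S$. Apply (6) to the joint law and the product of the marginals, using (P1):
$$I\ge\frac m8\log q-\log2\ge\frac\Lambda{16}-\log2.\tag{16}$$

*Upper bound.* Let $\mathbb P_S$ be the law of $(H',\mathcal T)$ given $S$. Under a reference law $\mathbb Q$, draw $H'\sim\mu$ and run the estimator on instance $H'$, or on instance $0$ if $\|H'\|_{\rm op}>1/2$. The latter case does not occur under $\mathbb P_S$. We have $I\le\mathbb E_S\,\mathrm{KL}(\mathbb P_S\|\mathbb Q)$.

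Since $\mu'$ has mean zero, the marginal of $H'$ contributes at most
$$\log2+\frac{\mathbb E\big[\|H-ah_S\|_F^2-\|H\|_F^2\big]}{2\tau^2}\le\log2+\frac{a^2}{2\tau^2}.$$
Let $B_1,\dots,B_n$ be the pulled sets. By the chain rule and (12), for small enough $\eta$ the transcript contributes at most
$$1+6a^2\sum_{i=1}^n\mathbb E\|\Pi_{B_i}h_S\Pi_{B_i}\|_F^2.$$
Although the $B_i$ are chosen adaptively, they are generated from instance $H$, and so are independent of $S$. Thus (P3) applies, and
$$I\le\log2+1+\frac{a^2K}{2c_0^2}+\frac{12na^2u^2}{p^2}.\tag{17}$$

**Conclusion.** We have $2\log2+1\le3\le\Lambda/64$. If $\epsilon\le c\sqrt{\Lambda/K}$ with $c$ small, then also $a^2K/(2c_0^2)\le\Lambda/64$. Comparing (16) and (17) gives $12na^2u^2/p^2\ge\Lambda/32$. Hence
$$n\ge\frac{cK^2\Lambda}{(s-m)^2\epsilon^2}.\qquad∎$$

## 8 Conclusions

For an arbitrary covariance matrix, observing one arm more than the number of sensors allows the MSE of every placement to be learned at a cost quadratic in $K$, up to logarithms. We determined the optimal estimation rate at high accuracy and the optimal error exponent at small gaps, each up to universal constants. Without adaptivity the exponent of $K$ rises from $2$ to $m+1$, and without the extra arm the task is impossible.

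Three questions remain. At constant confidence, our bounds for selection alone still differ by the factor $m\log(eK/m)$. When $s$ is well above $m+1$, our bounds can differ by a factor of order $m^2$. Finally, our guarantees concern the number of observations, and the algorithms enumerate all subsets. Exact minimization of (1) is NP-hard even when $\Sigma$ is known, since it contains column subset selection [17], but comparable guarantees may be attainable with few calls to an offline optimizer.

## References

[1] V. P. Boda and Prashanth L. A. Correlated bandits or: How to minimize mean-squared error online. ICML, 2019. arXiv:1902.02953.

[2] A. Ghosh, Prashanth L. A., D. Sen and A. Gopalan. Minimum mean-squared error estimation with bandit feedback. arXiv:2203.16810.

[3] C.-Y. Liu and S. Bubeck. Most correlated arms identification. COLT, 2014.

[4] J. Weltz, T. Fiez, E. Laber, A. Volfovsky, B. Mason, H. Nassif and L. Jain. Experimental designs for heteroskedastic variance. arXiv:2310.04390, 2023.

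[5] E. Hazan and T. Koren. Linear regression with limited observation. ICML, 2012.

[6] T. Murata and T. Suzuki. Sample efficient stochastic gradient iterative hard thresholding method for stochastic sparse linear regression with limited attribute observation. NeurIPS, 2018.

[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2), 1995.

[8] M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Point location and active learning: Learning halfspaces almost optimally. FOCS, 2020.

[9] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.

[10] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 17, 2016.

[11] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12, 1960.

[12] V. Madan, M. Singh, U. Tantipongpipat and W. Xie. Combinatorial algorithms for optimal design. COLT, 2019.

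[13] A. Shamir. How to share a secret. *Commun. ACM*, 22(11), 1979.

[14] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

[15] J. C. Duchi and M. J. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] Y. Shitov. Column subset selection is NP-complete. *Linear Algebra Appl.*, 610, 2021.
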